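\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}

\title{Lower Bounds for SGD's Final Iterate:\\ One Coordinate at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On non-smooth problems, the final iterate of stochastic gradient descent (SGD) can be worse than an average of the iterates. Liu and Lu \cite{LL} quantified this in every dimension $d\le T$: after $T$ steps of size $1/t$ on a strongly convex function, the error can be as large as $\log d/(5T)$. Their proof and its later variants take a maximum of many coupled pieces, and have to work out which piece is largest at each iterate.

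We give a proof without this step. The objective is a quadratic, plus a weighted $\ell_1$ norm, plus a penalty that is zero along the entire run. The coordinates evolve independently, and the analysis of each one is the inequality $1-\frac{j-1}{2j}\ge\frac12$. This yields the full theorem, with the constant $1/4$ in place of $1/5$. The same argument gives both lower bounds of Liu and Lu for Lipschitz convex functions. Applied to pairs of coordinates, it gives an $\Omega(\min\{d,\log T\}/T)$ lower bound for strongly convex functions.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD), which originates in \cite{RM}, minimizes a convex function $f$ over a convex set $X$ by repeating the update
\[
x_{t+1}=\Pi_X(x_t-\eta_t g_t).
\]
Here $g_t$ is a sub-gradient of $f$ at $x_t$ or an unbiased estimate of one, $\eta_t$ is the step size, and $\Pi_X$ is the Euclidean projection. After $T$ steps, a suitable average of the iterates has error $O(1/T)$ on Lipschitz strongly convex functions and $O(1/\sqrt T)$ on Lipschitz convex functions. For the final iterate $x_{T+1}$ and the standard step sizes, the guarantees of Shamir and Zhang \cite{SZ} are weaker by a factor $\log T$. Harvey, Liaw, Plan and Randhawa \cite{HLPR} showed that this factor is necessary in dimension $d=T$. Koren and Segal \cite{KS} asked what happens in lower dimension, and Liu and Lu \cite{LL} proved that a factor $\log d$ is lost for every $d\le T$.

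The hard function in \cite{HLPR,LL} is a maximum of about $d$ pieces whose linear parts form a triangular array. To analyze it, one writes down a formula for the iterates, compares all the pieces at each of these points to find the active ones, and confirms the formula by induction. Later work has shortened the comparison, but still relies on it.

\medskip
\noindent\textbf{Question:} \emph{Can the $\log d$ lower bound be proved by looking at one coordinate at a time?}
\medskip

It can. Consider a function of one variable with its minimum at $0$, slope $-1$ on the left and slope $1/(2j)$ on the right, and take steps of unit size. The oracle can hold the iterate at $0$ and then, with $j$ steps to go, kick it to $1$. The gentle slope does not bring it even halfway back, so an error of at least $1/(4j)$ remains. If coordinate $j$ behaves like this for $j=1,\dots,d$, the errors add up to a harmonic sum.

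The obstacle is that the sum of these $d$ functions has Lipschitz constant $\sqrt d$, because of the steep sides. Our observation is that the steep sides need not be added. They are used one at a time, and only at points where all of them vanish, so their maximum supplies the same kicks and is $1$-Lipschitz. We therefore \emph{add the gentle slopes and take the maximum of the steep ones}:
\[
f(x)=\frac12\|x\|^2+\sum_{j=1}^d\frac{|x(j)|}{2j}+\max\{0,-x(1),\dots,-x(d)\}.
\]

This leads to the following results.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item We prove the main theorem of \cite{LL} from one scalar recursion (Theorem~\ref{thm:main}). The domain, function class, initial point, step sizes, oracle model and range of $d$ are unchanged, and the constant is slightly better.
\item We obtain the two $\Omega(\log d/\sqrt T)$ bounds of \cite{LL} together, from a function that depends neither on $T$ nor on the schedule (Theorem~\ref{thm:lip}).
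\item We show that decoupling also gives a short, explicit proof of an $\Omega(\min\{d,\log T\}/T)$ bound (Theorem~\ref{thm:low}). This is the strongly convex counterpart of a result in \cite{BCCP1}, and is not needed for the first two items.
\end{itemize}

\subsection{Related works}

The triangular construction is due to Harvey et al.\ \cite{HLPR}; see also the journal version \cite{HLR}. Liu and Lu \cite{LL} extended it to $d\le T$ by letting the oracle wait at the minimizer for $T-d$ steps. Kornowski and Shamir \cite[Lemma 9]{KoS} adapted it to general step sizes, with the same plan of proof. Zamani and Glineur \cite{ZG} found the exact dimension-free rate for constant step sizes.

The simplest earlier mechanism we know is that of de Feo \cite[Section 2.1]{dF}, which is part of a lower bound for arbitrary schedules on strongly convex functions. It uses a maximum of linear forms, each equal to one coordinate minus half the mean of the later coordinates. One computes all inner products between the coefficient vectors and compares them. This shows that every step points into the cones on which the later pieces are maximal. The argument avoids formulas for the coordinates of the iterates, but the coordinates remain coupled and the pieces must still be compared. Table~\ref{tab} summarizes the differences.

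For Lipschitz convex functions with exact sub-gradients and a constant step size, Beretta, Cesari, Colomboni and Paudice \cite{BCCP1} showed that the loss is linear in $d$ once $T$ is exponential in $d$. Their instance is specified through a Gram matrix, which has to be proved positive definite. The same authors run a stochastic planar construction on successive pairs of coordinates in \cite[Appendix G]{BCCP2}.

Several of our ingredients are borrowed. The slopes $1/(2j)$ and the use of a fresh coordinate at each step come from \cite{HLPR}, and the waiting phase comes from \cite{LL}. In fact, the run in Theorem~\ref{thm:main} is the run of \cite{LL} with the coordinates in reverse order. A maximum of coordinates is the classical hard function of Nemirovski and Yudin \cite{NY}, and rescaling the iterates to absorb a quadratic term is standard (it is used in \cite{dF}, for example). What we contribute is the objective above and the decoupled proof that it allows.

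\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|p{4.1cm}|p{6.5cm}|}
\hline
Work & Non-smooth part of $f$ & Why the oracle's answers are sub-gradients\\
\hline
\cite{HLPR,LL,KoS} & Maximum of coupled pieces & Formula for the iterates, comparison of all pieces, induction\\
\hline
\cite{dF} & Maximum of coupled pieces & Comparison of all pairwise inner products, invariant cones\\
\hline
This paper & Weighted $\ell_1$ norm plus a penalty that stays at zero & The iterate is non-negative and the kicked coordinate is zero\\
\hline
\end{tabular}
\caption{Proofs of logarithmic lower bounds for the final iterate.}
\label{tab}
\end{table}

\subsection{Organization}

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:main} proves the main theorem and then its analogue for Lipschitz convex functions. Section~\ref{sec:low} treats low dimension, and Section~\ref{sec:end} concludes. No proof below relies on a cited result.

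\section{Preliminaries}\label{sec:pre}

Throughout, $\|\cdot\|$ is the Euclidean norm and $X$ is the closed unit ball of $\R^d$. We write $x(j)$ for the $j$-th coordinate of $x$, and $x\ge0$ if no coordinate is negative. The standard basis is $e_1,\dots,e_d$, and \emph{we set $e_j=0$ for $j>d$}. Logarithms are natural, and $H_d=\sum_{j=1}^d 1/j>\log d$.

\begin{definition}[Sub-gradient]
The set $\partial f(x)$ of sub-gradients of $f$ at $x$ consists of the vectors $g$ such that $f(y)\ge f(x)+g^\top(y-x)$ for all $y\in X$.
\end{definition}

\begin{definition}[Strong convexity]
A convex function $f$ is $1$-strongly convex if $f(y)\ge f(x)+g^\top(y-x)+\frac12\|y-x\|^2$ whenever $x,y\in X$ and $g\in\partial f(x)$.
\end{definition}

\begin{definition}[Lipschitz function]
A function $f$ is $L$-Lipschitz if $|f(x)-f(y)|\le L\|x-y\|$ for all $x,y\in X$.
\end{definition}

A sum of sub-gradients is a sub-gradient of the sum. The function $\frac12\|x\|^2$ is $1$-Lipschitz on $X$, and adding it to a convex function gives a $1$-strongly convex function.

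\begin{algorithm}[ht]
\caption{Projected sub-gradient descent, returning the final iterate}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x_1=0$.
\FOR{$t=1,\dots,T$}
\STATE Receive $g_t\in\partial f(x_t)$ from the oracle.
\STATE Set $x_{t+1}=\Pi_X(x_t-\eta_tg_t)$.
\ENDFOR
\RETURN $x_{T+1}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is SGD with a noiseless oracle, so lower bounds for it are lower bounds for SGD. As in \cite{LL}, the oracle is part of the hard instance, and its choice of sub-gradient may depend on $t$. To specify an oracle it is therefore enough to exhibit one legal \emph{run} of the algorithm. In each proof we define a sequence without projections, and then check that it stays in $X$ and that $g_t\in\partial f(x_t)$.

\section{Main lower bounds}\label{sec:main}

Both theorems of this section use the functions
\[
W(x)=\sum_{j=1}^d\frac{|x(j)|}{2j}
\qquad\text{and}\qquad
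P(x)=\max\{0,-x(1),\dots,-x(d)\}.
\]
They are convex, non-negative, zero at the origin and $1$-Lipschitz (for $W$, by Cauchy--Schwarz and $\sum_j 1/(2j)^2<1$). Let $w(x)\in\partial W(x)$ be the usual sub-gradient, whose $j$-th coordinate is $\sign(x(j))/(2j)$, with $\sign(0)=0$. About $P$ we need only that, for $j\ge1$ and $0\le\theta\le1$,
\begin{equation}\label{eq:kick}
x\ge0\ \text{ and }\ e_j^\top x=0
\quad\Longrightarrow\quad
-\theta e_j\in\partial P(x).
\end{equation}
Indeed, for such $x$ we have $P(y)-P(x)=P(y)\ge-\theta e_j^\top y=-\theta e_j^\top(y-x)$.

\subsection{Strongly convex functions}

The following statement contains Theorem 3.1 of \cite{LL}, where the lower bound is $\log d/(5T)$.

\begin{theorem}[Main Result]\label{thm:main}
Let $1\le d\le T$. The function $f(x)=\frac12\|x\|^2+W(x)+P(x)$ is $3$-Lipschitz and $1$-strongly convex on the unit ball $X\subset\R^d$, and is minimized at the initial point $0$. Algorithm~\ref{alg} with $\eta_t=1/t$ has a run on $f$ with
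\[
f(x_{T+1})-\min_{x\in X}f(x)\ \ge\ \frac{H_d}{4T}\ >\ \frac{\log d}{4T}.
\]
\end{theorem}

\begin{proof}
Each of the three terms of $f$ is convex, $1$-Lipschitz on $X$, non-negative and zero at the origin. This gives the stated properties, with $\min_X f=0$. Starting from $x_1=0$, let
\[
g_t=x_t+w(x_t)-e_{T+1-t},\qquad x_{t+1}=x_t-g_t/t.
\]
The vector $u_t=(t-1)x_t$ has the same signs as $x_t$, so multiplying the update by $t$ gives
\[
u_{t+1}=u_t-w(u_t)+e_{T+1-t}.
\]
Here the coordinates do not interact. Coordinate $j$ equals $0$ until step $T+1-j$ kicks it to $1$. Each of the remaining $j-1$ steps lowers it by $1/(2j)$, so from the kick onwards it lies in $[\frac12,1]$.

This is a legal run. We have $x_t\ge0$, and the coordinate kicked at step $t$, if any, is still zero in $x_t$. Hence $g_t\in\partial f(x_t)$ by \eqref{eq:kick}. Also $x_{t+1}=u_{t+1}/t$ has at most $t$ non-zero coordinates, each at most $1/t$, so it lies in $X$.

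At the end, every coordinate of $x_{T+1}$ is at least $1/(2T)$. Therefore
\[
f(x_{T+1})\ge W(x_{T+1})\ge\sum_{j=1}^d\frac1{2j}\cdot\frac1{2T}=\frac{H_d}{4T}.\qedhere
\]
\end{proof}

\begin{remark}
The proof shows where the logarithm comes from. The error is governed by the $\ell_1$ norm of the slopes $(1/(2j))_{j\le d}$, which grows like $\log d$. The Lipschitz constant is governed by their $\ell_2$ norm, which is bounded.
\end{remark}

\subsection{Lipschitz convex functions with $1/\sqrt t$ or $1/\sqrt T$ step sizes}

Liu and Lu prove the bound $\log d/(32\sqrt T)$ for these two schedules with two different functions \cite[Sections 3.2 and 3.3]{LL}. Dropping the quadratic term from our construction covers both schedules, and every schedule between them.

\begin{theorem}\label{thm:lip}
Let $1\le d\le T$, and suppose that $1/\sqrt T\le\eta_t\le1/\sqrt t$ for all $t\le T$. The function $f=(W+2P)/3$ is convex and $1$-Lipschitz on the unit ball $X\subset\R^d$, and is minimized at $0$. Algorithm~\ref{alg} has a run on $f$ with
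\[
f(x_{T+1})-\min_{x\in X}f(x)\ \ge\ \frac{H_d}{18\sqrt T}\ >\ \frac{\log d}{18\sqrt T}.
\]
\end{theorem}

\begin{proof}
The properties of $f$ follow from those of $W$ and $P$, and $\min_X f=0$. Put $\theta_t=1/(\eta_t\sqrt T)\in(0,1]$. Starting from $x_1=0$, let
\[
g_t=\tfrac13w(x_t)-\tfrac23\theta_te_{T+1-t},\qquad x_{t+1}=x_t-\eta_tg_t.
\]
Coordinate $j$ equals $0$ until step $T+1-j$ kicks it to $2/(3\sqrt T)$. The remaining steps move it by a total of at most
\[
\frac1{6j}\sum_{t=T+2-j}^{T}\eta_t
\ \le\ \frac1{6j}\int_{T-j}^{T}\frac{ds}{\sqrt s}
\ =\ \frac{1}{3(\sqrt T+\sqrt{T-j})}
\ \le\ \frac1{3\sqrt T}.
\]
So from the kick onwards it lies in $[1/(3\sqrt T),\,1/\sqrt T]$. As before, \eqref{eq:kick} gives $g_t\in\partial f(x_t)$. Every iterate has squared norm at most $d/T\le1$, so the run is legal. Finally,
\[
f(x_{T+1})\ge\tfrac13W(x_{T+1})\ge\sum_{j=1}^d\frac1{6j}\cdot\frac1{3\sqrt T}=\frac{H_d}{18\sqrt T}.\qedhere
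\]
\end{proof}

\section{A stronger bound in low dimension}\label{sec:low}

The principle behind Section~\ref{sec:main} is that independent runs can be combined whenever they use their large sub-gradients at different times. We now apply it to runs in the plane, each of which contributes an error of order $1/T$. From \cite[Theorem 8]{BCCP1} we take the idea of bouncing between two nearly opposite sub-gradients, in stages of geometrically decreasing length. A bound of the same order could also be derived from that construction, by the rescaling $u_t=(t-1)x_t$. Decoupling makes the instance explicit and removes the Gram matrix.

\begin{theorem}\label{thm:low}
Let $k\ge1$ be an integer, $d\ge2k$ and $T\ge2\cdot4^k$. There is a $3$-Lipschitz, $1$-strongly convex function $f$ on the unit ball $X\subset\R^d$, minimized at $0$, on which Algorithm~\ref{alg} with $\eta_t=1/t$ has a run with
\[
f(x_{T+1})-\min_{x\in X}f(x)\ \ge\ \frac{k}{8T}.
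\]
In particular, for $d\ge2$ and $T\ge8$ the error can be $\Omega(\min\{d,\log T\}/T)$.
\end{theorem}

\begin{proof}
Let $m_j=4^j$ and $a_j=2^{-j-1}$, so that $m_ja_j^2=\frac14$. Let $\Delta_j\subset\R^2$ be the triangle with vertices $(\pm1,-a_j)$ and $(0,a_j)$. It contains $(0,0)$ and $(\pm\frac12,0)$. Split the first $2k$ coordinates into $k$ pairs, and define
\[
K=\bigl\{h\in\Delta_1\times\dots\times\Delta_k\times\{0\}^{d-2k}:\ \|h\|\le2\bigr\},
\qquad
f(x)=\tfrac12\|x\|^2+\max_{h\in K}h^\top x.
\]
Then $f$ is $3$-Lipschitz and $1$-strongly convex on $X$. Since $0\in K$, we have $f\ge0=f(0)$.

We take $g_t=x_t+h_t$ with $h_t\in K$. In terms of $u_t=(t-1)x_t$, the update without projection is $u_{t+1}=u_t-h_t$. Suppose that, for each $j$, the $j$-th pair of $h_t$ maximizes over $\Delta_j$ the inner product with the $j$-th pair of $u_t$. Then $h_t$ attains the maximum in $f(x_t)$, and so $g_t\in\partial f(x_t)$.

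Give the pairs $k,k-1,\dots,1$ consecutive time windows, in this order, of lengths $m_k+2,\dots,m_1+2$, with the last window ending at step $T$. We have
\[
\sum_{i=1}^{j-1}(m_i+2)\le\frac32\sum_{i=1}^{j-1}4^i<\frac{m_j}{2}.
\]
So fewer than $m_j/2$ steps follow window $j$, and the case $j=k+1$ shows that the windows fit into $T$ steps. Write $(y,z)$ for the $j$-th pair of $u_t$. Its inner products with the vertices of $\Delta_j$ are $\pm y-a_jz$ and $a_jz$. We choose the $j$-th pair of $h_t$ as follows.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item At $(y,z)=(0,0)$, every point of $\Delta_j$ is a maximizer. Use $(0,0)$ before the window. Use $(-\frac12,0)$ at its first step, which leads to $(\frac12,0)$.
\item For the next $m_j$ steps use $(\sign y,-a_j)$. Each of them flips $y$ between $\frac12$ and $-\frac12$ and raises $z$ by $a_j$. This vertex is a maximizer because $a_jz\le m_ja_j^2=\frac14$.
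\item Since $m_j$ is even, the state is now $(\frac12,m_ja_j)$, where $(1,-a_j)$ and $(0,a_j)$ are both maximizers. Use their midpoint $(\frac12,0)$, which leads to $(0,m_ja_j)$.
\item After the window use $(0,a_j)$, which is a maximizer while $y=0$ and $z\ge0$. Each step lowers $z$ by $a_j$, so $z\ge m_ja_j/2$ until the end.
\end{enumerate}

At each step at most one pair is in its window. Hence $\|h_t\|^2\le1+\sum_ja_j^2\le4$, and $h_t\in K$. Pairs outside their windows do not grow, so each step increases $\|u_t\|_1$ by at most $\frac12$. Thus $x_{t+1}=u_{t+1}/t\in X$, and the run is legal. The vector with pairs $(0,a_1),\dots,(0,a_k)$ belongs to $K$, so
\[
f(x_{T+1})\ge\frac1T\sum_{j=1}^k\frac{m_ja_j^2}{2}=\frac{k}{8T}.
\]
For the last assertion, take $k=\min\{\lfloor d/2\rfloor,\lfloor\log_4(T/2)\rfloor\}$.
\end{proof}

\section{Conclusion}\label{sec:end}

The $\Omega(\log d/T)$ lower bound of Liu and Lu is a sum of $d$ one-dimensional errors. When the kicks come from a separate penalty that vanishes along the run, each error can be computed on its own, and there are no active pieces to track. The same reasoning gives their $\Omega(\log d/\sqrt T)$ bounds, and its planar version reaches the order $\log T/T$ in dimension $O(\log T)$. We have considered only lower bounds. The one-dimensional upper bounds in \cite[Section 4]{LL} are separate results and are not revisited here.

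\begin{thebibliography}{99}
\small

\bibitem{BCCP1}
G.~Beretta, T.~Cesari, R.~Colomboni and A.~Paudice.
A minimax analysis of the last iterate of the subgradient method in finite dimension.
arXiv:2607.15980, 2026.

\bibitem{BCCP2}
G.~Beretta, T.~Cesari, R.~Colomboni and A.~Paudice.
Sharp last-iterate bounds for the stochastic subgradient method.
arXiv:2611.27922, 2026.

\bibitem{dF}
F.~de Feo.
Optimal last-iterate rates for strongly convex stochastic gradient descent.
arXiv:2612.41420, 2026.

\bibitem{HLPR}
N.~J.~A.~Harvey, C.~Liaw, Y.~Plan and S.~Randhawa.
Tight analyses for non-smooth stochastic gradient descent.
In \emph{Conference on Learning Theory}, pages 1579--1613, 2019.

\bibitem{HLR}
N.~J.~A.~Harvey, C.~Liaw and S.~Randhawa.
Tight analyses for subgradient descent I: Lower bounds.
\emph{Open Journal of Mathematical Optimization}, 5, article 4, 2024.

\bibitem{KS}
T.~Koren and S.~Segal.
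Open problem: Tight convergence of SGD in constant dimension.
In \emph{Conference on Learning Theory}, pages 3847--3851, 2020.

\bibitem{KoS}
G.~Kornowski and O.~Shamir.
Gradient descent's last iterate is often (slightly) suboptimal.
arXiv:2604.13870, version of October 2026.

\bibitem{LL}
D.~Liu and Z.~Lu.
The convergence rate of SGD's final iterate: Analysis on dimension dependence.
arXiv:2106.14588, 2021.

\bibitem{NY}
A.~S.~Nemirovski and D.~B.~Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{RM}
H.~Robbins and S.~Monro.
A stochastic approximation method.
\emph{Annals of Mathematical Statistics}, 22(3):400--407, 1951.

\bibitem{SZ}
O.~Shamir and T.~Zhang.
Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes.
In \emph{International Conference on Machine Learning}, pages 71--79, 2013.

\bibitem{ZG}
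M.~Zamani and F.~Glineur.
Exact convergence rate of the last iterate in subgradient methods.
\emph{SIAM Journal on Optimization}, 35(3):2182--2201, 2025.

\end{thebibliography}
\end{document}
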